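\documentclass[12pt]{article}
\usepackage[margin=1.0in]{geometry}
\usepackage{amssymb, amsmath, amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\clip}{clip}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\begin{document}

\title{Finite-Horizon Resilience without Actuator Sensors\\ through Secret Saturation Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A system is resilient if it can complete its mission after losing control authority over some of its actuators. Resilience theory assumes that the controller knows which actuators are lost and reads their outputs in real time. When actuators are redundant, this information cannot in general be recovered from the state. We prove that it is nevertheless unnecessary. Consider a control-affine system on a finite horizon, with $m$ actuators of bounded range, at most $p$ of which are taken over by an adversary. Assume that the adversary does not learn the commands of the healthy actuators within the current sampling period $h$. Then every controller with perfect actuator sensors can be emulated by a randomized controller that only samples the state, with no rank condition on the system. For exact state measurements, with probability $1-\delta$ no healthy actuator is accused, and the state stays within $O\big(p\sqrt{h\log(m/\delta)}\big)$ of a trajectory that the informed controller produces under some failure of the same actuators. The method saturates random sets of actuators at rare secret times, which turns the input bounds into a fingerprinting code. For $p\geq2$ and small $\delta$ and $h$, we show that this accuracy is optimal in the worst case among controllers that name the lost actuators online. Neither randomization nor secrecy can be dropped in general. For generalized integrators starting at rest both can be dropped: one relay law comes within $O(\sqrt h)$ of the target by the optimal malfunctioning reach time, for every loss to which the system is resilient.
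\end{abstract}

\textbf{\textit{Index terms---}} resilience, fault isolation, differential games, fingerprinting codes

\section{Introduction}

An actuator that is damaged or hijacked may produce any output within its physical range. Bouvier, Xu and Ornik \cite{BXO} measured the delay caused by such a \emph{loss of control authority} for generalized integrators. The theory has since been extended to linear systems with drift \cite{BO} and to nonlinear systems \cite{PO}. These works start from a given partition of the actuators into healthy and lost ones. In \cite{BXO, BO} the controller also reads the undesirable outputs in real time, through a sensor on each actuator. Such sensors add hardware, and they must remain trustworthy after the actuator that carries them has been compromised.

The usual substitute is to isolate the fault from the motion of the system. Fault isolation requires different faults to have independent effects \cite{MVW, DPI}, and so does the identification of attacks \cite{PDB, FTD}. Even with the whole state measured, distinguishing all additive attacks on $p$ actuators requires every $2p$ columns of the input matrix to be linearly independent. Resilience asks for the opposite, since the healthy actuators must be able to cancel the lost ones. For instance, the translational model of the octocopter in \cite{BXO} has four identical columns.

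Active methods perturb the commands in order to separate given fault models \cite{SFBR}, or add a private watermark in order to expose false sensor data \cite{MS, SK}. Perturbations readily expose an actuator that ignores its commands. They do not expose one that follows the perturbations and adds an offset which other actuators could also have produced.

In this work we use the input bounds to overcome this obstacle. An actuator commanded to its limit in some direction cannot add anything in that direction. A harmful offset therefore vanishes whenever all the lost actuators are saturated, while it does not respond to secret commands sent to healthy actuators. We show that this is enough to accuse lost actuators until those already accused can account for almost all the harm. The true attack may stay unidentified, but the state follows a trajectory that could have occurred with perfect sensors.

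Our proof builds on three earlier ideas. Steering a simulated copy of the system toward the real one is the extremal shift of Krasovskii and Subbotin \cite{KS}. Exposing a deviation by having another agent take an extreme action with small probability appears in the work of Legros and Matthews on partnerships \cite{LM}. Finally, our random tests and scores are adapted from the fingerprinting codes of Boneh and Shaw \cite{BS} and Tardos \cite{Tardos}, in their sequential form \cite{LDRSW, SU}, and our lower bound adapts the argument of \cite{Tardos}. In fingerprinting, the coalition is forced to act and every round is a test. Here tests must be rare, and the adversary may act weakly while making noise during the tests that it notices. We handle this with a new weighting of the scores.

We obtain three results. The main one, Theorem~\ref{thm:emulation}, states that on a finite horizon every controller with perfect actuator sensors can be emulated from samples of the state. It holds for all control-affine systems, provided that the current commands of the healthy actuators are secret. Next, Theorem~\ref{thm:lower} gives a matching worst-case lower bound on the accuracy of emulation, and Proposition~\ref{prop:secrecy} shows that secrecy and randomization are needed. Lastly, Theorem~\ref{thm:integrators} treats the systems of \cite{BXO}, for which one deterministic law approaches the target by the optimal reach time under every loss to which the system is resilient.

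Section~\ref{sec:prelim} states the problem. We construct the simulated system in Section~\ref{sec:virtual} and the tests in Section~\ref{sec:tests}, and we combine them in Section~\ref{sec:emulation}. The lower bounds are in Section~\ref{sec:limits}. Section~\ref{sec:integrators} deals with generalized integrators and Section~\ref{sec:examples} gives two examples. Appendix~\ref{apx:scores} contains the moment estimates for the scores.

\vspace{2mm}

\emph{Notation:} We write $[\![a,b]\!]$ for the integers from $a$ to $b$, $\|\cdot\|$ for the Euclidean norm, $Z^\circ$ for the interior of a set $Z$, and $|I|$ for the length of an interval $I$. We let $z_+ := \max\{z,0\}$, and $\clip_I(z)$ is the point of $I$ nearest to $z$. The vectors of zeros and of ones are $\mathbf 0$ and $\mathbf 1$.

\section{Preliminaries and Problem Statement}\label{sec:prelim}

On a horizon $[0,T]$ we consider the system
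\begin{equation}\label{eq:system}
    \dot x = F(x,v) := f(x) + \sum_{i=1}^m g_i(x)\, v_i, \qquad x(0) = x_0 \in \mathbb{R}^n, \qquad v(t) \in U := \prod_{i=1}^m I_i .
\end{equation}
Here $v_i$ is the actual output of actuator $i$, and its range $I_i$ is a compact interval, not necessarily symmetric. The maps $f$ and $g_i$ are known and locally Lipschitz. The state is measured with an error of norm at most $\nu \geq 0$. We assume that all solutions exist on $[0,T]$ and that their $\nu$-neighborhoods lie in one compact set $X$, as is always the case for linear systems. We fix $M \geq 0$, $L \geq 0$ and $G > 0$ such that for all $x, x' \in X$ and $v \in U$,
\begin{equation}\label{eq:constants}
    \|F(x,v)\| \leq M, \qquad \|F(x,v) - F(x',v)\| \leq L\|x-x'\|, \qquad \sum_{i=1}^m |I_i|\, \|g_i(x)\| \leq G.
\end{equation}

Our benchmark is a controller with perfect actuator sensors.

\begin{definition}\label{def:informed}
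    A \emph{scenario} $\omega$ gives each actuator a loss time $\tau_i \in [0,T] \cup \{\infty\}$ and, if $\tau_i$ is finite, a measurable output $w_i : [\tau_i, T] \to I_i$. Its \emph{lost set} is $S(\omega) := \{ i : \tau_i < \infty\}$. An \emph{informed controller} $\sigma$ maps each scenario to a measurable command $\sigma[\omega] : [0,T] \to U$, whose value at time $t$ depends only on the restriction of $\omega$ to $[0,t]$. We denote by $x^\sigma_\omega$ the solution of \eqref{eq:system} with $v_i(t) = \sigma[\omega]_i(t)$ for $t < \tau_i$ and $v_i(t) = w_i(t)$ for $t \geq \tau_i$.
\end{definition}

An informed controller learns of each loss as it happens and reads the current undesirable outputs. It also knows the state, which is determined by the past of $\omega$. We assume no continuity of $\sigma$.

The controllers that we design have much less information. Let $h := T/N$ for an integer $N$, let $t_j := jh$, and call $[t_j, t_{j+1})$ \emph{round} $j$.

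\begin{definition}\label{def:blind}
    A \emph{blind controller} receives at each time $t_j$ a measurement $y_j$ with $\|y_j - x(t_j)\| \leq \nu$. It then makes fresh random draws and chooses, from its measurements and draws so far, a command $u^j \in U$ that is held during round $j$.
\end{definition}

\begin{definition}\label{def:attack}
    An \emph{attack} on a set $S \subseteq [\![1,m]\!]$ gives the outputs $v_i(t) \in I_i$, $i \in S$, during round $j$ as measurable functions of the commands $(u_i^j)_{i \in S}$ and of the history $H_j$. This history consists of the adversary's own random seed, the trajectory up to $t_j$, the measurements $y_0, \ldots, y_j$, and all commands and draws of the earlier rounds. The draws of round $j$ are independent of $H_j$. Each healthy actuator $i \notin S$ produces $v_i(t) = u_i^j$.
\end{definition}

The lost actuators may collude, know the control law, and obey their commands for as long as they wish. Arbitrary fixed signals $w$, as in \cite{BXO}, are a special case. The adversary is limited in two ways. It cannot exceed the ranges $I_i$, and it cannot learn the commands of the healthy actuators, directly or through the state, before the end of the round. We call the latter assumption \emph{secrecy}.

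\begin{definition}\label{def:emulation}
    Suppose that a blind controller also builds a \emph{virtual scenario} $\hat\omega$, whose restriction to round $j$ is fixed at time $t_j$. The controller \emph{emulates} $\sigma$ against $p$ losses, with \emph{accuracy} $\varepsilon$ and \emph{risk} $\delta$, if for every attack on a set $S$ with $|S| \leq p$, with probability at least $1-\delta$,
    \begin{equation}\label{eq:emulation}
        S(\hat\omega) \subseteq S \qquad \text{and} \qquad \max_{t \in [0,T]} \big\| x(t) - x^\sigma_{\hat\omega}(t) \big\| \leq \varepsilon .
    \end{equation}
\end{definition}

The virtual scenario need not describe the true attack. It only has to be a failure of actuators in $S$, so that any guarantee of $\sigma$ against such failures applies to it.

\begin{problem}\label{prob}
    Determine which informed controllers can be emulated, and with what accuracy.
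\end{problem}

\section{Dynamics of the Virtual System}\label{sec:virtual}

We fix an informed controller $\sigma$. Our blind controller simulates $\hat x := x^\sigma_{\hat\omega}$ and keeps sets of \emph{accused} actuators $\emptyset = J_0 \subseteq J_1 \subseteq \cdots$, with $J_j$ determined by $H_j$. At time $t_j$ it computes the error $e_j := y_j - \hat x(t_j)$ and its direction $\eta_j := e_j/\|e_j\|$, taking a fixed unit vector if $e_j = 0$. For each actuator, a fixed rule selects an endpoint of $I_i$ that pushes furthest in this direction:
\begin{equation}\label{eq:saturation}
    s_i^j \in \underset{s\, \in\, I_i}{\arg\max}\ \eta_j^\top g_i(y_j)\, s .
\end{equation}
In the virtual scenario, the actuators lost during round $j$ are those of $J_j$, and they produce the constant outputs $s_i^j$. This fixes $\hat\omega$ on $[0,t_{j+1})$, and hence also the response of $\sigma$. Let $a^j \in U$ be the mean over round $j$ of the resulting virtual input. In particular $a_i^j = s_i^j$ for $i \in J_j$.

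The real commands are defined from bits $\beta_i^j \in \{0,1\}$ by
\begin{equation}\label{eq:command}
    u_i^j := a_i^j \quad \text{if } \beta_i^j = 0, \qquad\qquad u_i^j := s_i^j \quad \text{if } \beta_i^j = 1 .
\end{equation}
In an \emph{ordinary} round all bits are zero. The other rounds are \emph{tests}, and their number is $N_{test}$. The bits and the accusations will be specified in Section~\ref{sec:tests}.

Let $\bar v^j$ be the mean of the actual output $v$ over round $j$. We define the \emph{excess} of the round and its measured value as
\begin{equation}\label{eq:excess}
    \varphi_j := \frac{1}{G}\Big( \sum_{i=1}^m \eta_j^\top g_i(y_j)\big(\bar v_i^j - u_i^j\big) \Big)_+, \quad
    \tilde\varphi_j := \clip_{[0,1]}\Big( \frac{\eta_j^\top}{G} \Big( \frac{y_{j+1}-y_j}{h} - F(y_j,u^j) \Big) \Big).
\end{equation}
The errors due to sampling and measurement are gathered in
\begin{equation}\label{eq:mu}
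    \mu := L(Mh + \nu) + 2\nu/h .
\end{equation}

\begin{proposition}\label{prop:excess}
    Under an attack on $S$, there is a function $\phi_j : \{0,1\}^{S \setminus J_j} \to [0,1]$, determined by $H_j$, such that $\varphi_j = \phi_j\big( (\beta_i^j)_{i \in S \setminus J_j} \big)$ and $\phi_j(\mathbf 1) = 0$. If $S \subseteq J_j$, then $\phi_j$ is the constant zero. Moreover, $|\tilde\varphi_j - \varphi_j| \leq \mu/G$.
\end{proposition}
\begin{proof}
    The terms $i \notin S$ of the sum in \eqref{eq:excess} vanish. The others depend only on $H_j$ and on the commands sent to $S$, and $u_i^j = s_i^j$ for $i \in J_j$ whatever the bit. This defines $\phi_j$, and $\phi_j \leq 1$ by \eqref{eq:constants}. If all the bits of $S \setminus J_j$ equal one, or if this set is empty, then $u_i^j = s_i^j$ for all $i \in S$. Every term of the sum is then nonpositive by \eqref{eq:saturation}.

    During round $j$ we have $\|x(t) - y_j\| \leq Mh + \nu$. Since $F$ is affine in $v$, it follows that
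    \begin{equation}\label{eq:real step}
        \big\| y_{j+1} - y_j - hF(y_j, \bar v^j) \big\| \leq h\mu .
    \end{equation}
    The last claim follows because $\clip_{[0,1]}$ is $1$-Lipschitz.
\end{proof}

The number $\phi_j(\mathbf 0)$ is the excess that the adversary produces if round $j$ is ordinary. These numbers and the number of tests control the tracking error.

\begin{proposition}\label{prop:tracking}
    For every attack and every outcome of the draws,
    \begin{equation*}
        \max_{t \in [0,T]} \|x(t) - \hat x(t)\| \leq e^{LT} \Big( 2G\sqrt{Th} + 3\mu T + hG \Big( N_{test} + \sum_{j=0}^{N-1} \phi_j(\mathbf 0) \Big) \Big).
    \end{equation*}
\end{proposition}
\begin{proof}
    During round $j$ we have $\|\hat x(t) - y_j\| \leq \|e_j\| + Mh$, so
    \begin{equation*}
        \big\| \hat x(t_{j+1}) - \hat x(t_j) - hF(y_j, a^j) \big\| \leq h\big(L\|e_j\| + \mu\big).
    \end{equation*}
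    Let $D_j := F(y_j, \bar v^j) - F(y_j, a^j)$. With \eqref{eq:real step} we obtain
    \begin{equation}\label{eq:error step}
        \|e_{j+1} - e_j - hD_j\| \leq h\big(L\|e_j\| + 2\mu\big).
    \end{equation}
    Set $c_j := 1$ in tests and $c_j := \phi_j(\mathbf 0)$ in ordinary rounds. We have $\|D_j\| \leq G$, and $u^j = a^j$ in ordinary rounds. Thus $\eta_j^\top D_j \leq Gc_j$ in every round, and
    \begin{equation}\label{eq:shift}
        \|e_j + hD_j\|^2 \leq \big( \|e_j\| + hGc_j \big)^2 + h^2G^2 .
    \end{equation}
    Define $E_j := \big( \|e_j\|^2 + (N-j)h^2G^2 \big)^{1/2}$. The map $z \mapsto (z^2 + b)^{1/2}$ is $1$-Lipschitz for $b \geq 0$, so \eqref{eq:error step} and \eqref{eq:shift} give $E_{j+1} \leq (1+Lh)E_j + hGc_j + 2h\mu$. Since $E_0 \leq \nu + G\sqrt{Th}$,
    \begin{equation*}
        \|e_j\| \leq e^{Lt_j} \Big( \nu + G\sqrt{Th} + 2\mu T + hG \sum_{l=0}^{N-1} c_l \Big).
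    \end{equation*}
    Finally, $\|\dot x - \dot{\hat x}\| \leq L\|x - \hat x\| + G$, so Gr\"onwall's inequality yields $\|x(t) - \hat x(t)\| \leq e^{Lh}(\|e_j\| + \nu + Gh)$ on $[t_j, t_{j+1}]$. We conclude using $2\nu \leq \mu T$ and $h \leq \sqrt{Th}$.
\end{proof}

It remains to keep $\sum_j \phi_j(\mathbf 0)$ small with few tests and without accusing a healthy actuator.

\section{Saturation Tests}\label{sec:tests}

Fix $p \in [\![1,m]\!]$ and $\delta \in (0,1)$, and let
\begin{equation}\label{eq:parameters}
    \Lambda := \ln\frac{3m}{\delta}, \qquad \lambda := \frac{1}{84p}, \qquad \kappa := 7\lambda^2 .
\end{equation}
Each round is a test with probability $q \in (0,1]$, independently of the past. In a test, the controller draws an angle $\alpha$ uniformly in $(0,\pi/2)$. Given $\alpha$, it draws independent bits with $\Prob(\beta_i = 1) = \sin^2\alpha$. It then computes
\begin{equation}\label{eq:zeta}
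    \xi_i := \begin{cases} \lambda(1+\alpha)\tan\alpha & \text{if } \beta_i = 0, \\ -\lambda(1+\alpha)\cot\alpha & \text{if } \beta_i = 1, \end{cases}
    \qquad\qquad \zeta_i := \clip_{[-1,1]}(\xi_i) - \kappa .
\end{equation}
Each actuator has a \emph{score}, starting from $Q_i^0 := 0$. If round $j$ is a test and $i \notin J_j$, then
\begin{equation}\label{eq:score}
    Q_i^{j+1} := Q_i^j + \tilde\varphi_j\, \zeta_i^j - 2\mu/G .
\end{equation}
Otherwise the score is unchanged. The accused set is $J_j := \{ i : Q_i^j \geq \Lambda \}$.

An excess thus counts against the actuators that were left unsaturated. The law of the bits and the factors $\tan\alpha$ and $-\cot\alpha$ are those of \cite{Tardos}. The weight $1+\alpha$ is the new ingredient. It makes every excess raise the total score of the lost actuators on average, including an excess produced only to add noise to the tests. This is why the next estimate, proved in Appendix~\ref{apx:scores}, is linear in $\phi(\mathbf 0)$ and has no error term.

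\begin{lemma}\label{lem:scores}
    Let $S' \subseteq [\![1,m]\!]$ and $\phi : \{0,1\}^{S'} \to [0,1]$. In a test, let $\varphi := \phi\big((\beta_i)_{i \in S'}\big)$.
    \begin{enumerate}
        \item[(a)] For $i \notin S'$ we have $\E\, e^{\varphi\zeta_i} \leq 1$.
        \item[(b)] If $|S'| \leq p$ and $\phi(\mathbf 1) = 0$, then $\displaystyle \E \exp\Big( -\frac{1}{p}\sum_{i \in S'} \varphi\zeta_i \Big) \leq 1 - \frac{\phi(\mathbf 0)}{264\,p^2}$.
    \end{enumerate}
\end{lemma}

For the analysis we introduce ideal scores $R_i^j$. They start from zero and are updated in the same rounds as $Q_i^j$, but with the increment $\varphi_j \zeta_i^j$. Since $|\zeta_i^j| \leq 2$, Proposition~\ref{prop:excess} gives
\begin{equation}\label{eq:comparison}
    Q_i^j \leq R_i^j \leq Q_i^j + 4N_{test}\, \mu/G .
\end{equation}

\begin{proposition}\label{prop:sound}
    Under an attack on a set $S$ of any size, $J_N \subseteq S$ with probability at least $1 - \delta/3$.
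\end{proposition}
\begin{proof}
    Let $i \notin S$. Conditionally on $H_j$, Proposition~\ref{prop:excess} allows us to apply Lemma~\ref{lem:scores}(a) with $S' = S \setminus J_j$ and $\phi = \phi_j$. Hence $\exp(R_i^j)$ is a nonnegative supermartingale starting from $1$. By Ville's maximal inequality, it reaches $e^\Lambda$ with probability at most $e^{-\Lambda} = \delta/(3m)$. If it does not, then $i$ is never accused, according to \eqref{eq:comparison}. A union bound over $i$ ends the proof.
\end{proof}

\begin{proposition}\label{prop:complete}
    Under an attack on a set $S$ with $|S| \leq p$, with probability at least $1 - \delta/3$,
    \begin{equation*}
        \sum_{j=0}^{N-1} \phi_j(\mathbf 0) \leq \frac{264\,p^2}{q} \Big( 3\Lambda + 4N_{test}\, \frac{\mu}{G} \Big).
    \end{equation*}
\end{proposition}
\begin{proof}
    Define
    \begin{equation*}
        Y_j := \exp\Big( \frac{q}{264\,p^2} \sum_{l < j} \phi_l(\mathbf 0) - \frac{1}{p} \sum_{i \in S} R_i^j \Big).
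    \end{equation*}
    Round $j$ is a test with probability $q$, and only the scores of unaccused actuators change. With $z := q\,\phi_j(\mathbf 0)/(264p^2)$, Lemma~\ref{lem:scores}(b) gives $\E[Y_{j+1} \mid H_j] \leq Y_j\, e^{z}(1-z) \leq Y_j$. Thus $\E\,Y_N \leq 1$. By Markov's inequality, $\ln Y_N \leq \ln(3/\delta) \leq \Lambda$ with probability at least $1 - \delta/3$.

    A score increases by at most $1$ per round and is frozen once it reaches $\Lambda$. Therefore $Q_i^N \leq \Lambda + 1 \leq 2\Lambda$. By \eqref{eq:comparison} and $|S| \leq p$, we have $\frac1p \sum_{i \in S} R_i^N \leq 2\Lambda + 4N_{test}\,\mu/G$. Substituting this into $\ln Y_N \leq \Lambda$ proves the claim.
\end{proof}

\section{Emulation of Informed Controllers}\label{sec:emulation}

The blind controller is now fully specified. At each time $t_j$ it performs four steps.
\begin{enumerate}
    \item If the previous round was a test, update the scores with \eqref{eq:excess} and \eqref{eq:score}. Form $J_j$.
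    \item Compute $\eta_j$ and the saturated values \eqref{eq:saturation}.
    \item Report to $\sigma$ that the actuators of $J_j$ are lost and produce these values. Simulate one round to obtain $a^j$ and $\hat x(t_{j+1})$.
    \item With probability $q$ draw a test, and otherwise set all bits to zero. Send \eqref{eq:command}.
\end{enumerate}
Besides evaluating the model and simulating $\sigma$, a round takes $O(mn)$ operations. No subsets of actuators are enumerated. We can now answer Problem~\ref{prob}.

\begin{theorem}\label{thm:emulation}
    Let $\sigma$ be any informed controller of system \eqref{eq:system}. Let $p \in [\![1,m]\!]$, $\delta \in (0,1)$, $\Lambda = \ln(3m/\delta)$ and $N \geq 400p^2\Lambda$. With $q := 20p\sqrt{\Lambda/N}$, the blind controller above emulates $\sigma$ against $p$ losses, with risk $\delta$ and accuracy
    \begin{equation}\label{eq:accuracy}
        \varepsilon = e^{LT} \Big( 82\, p\, G \sqrt{\Lambda T h} + 2115\, p^2 \mu T \Big).
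    \end{equation}
\end{theorem}
\begin{proof}
    The assumption on $N$ gives $q \leq 1$ and $qN \geq 400\Lambda$. The variable $N_{test}$ is binomial with mean $qN$, so Chernoff's bound yields $\Prob(N_{test} > 2qN) \leq e^{-qN/3} \leq \delta/3$. With probability at least $1-\delta$, we therefore have $N_{test} \leq 2qN$ together with the conclusions of Propositions~\ref{prop:sound} and \ref{prop:complete}. On this event $S(\hat\omega) \subseteq J_N \subseteq S$, and
    \begin{equation*}
        N_{test} + \sum_{j=0}^{N-1} \phi_j(\mathbf 0) \leq 2qN + \frac{792\,p^2\Lambda}{q} + 2112\,p^2 N \frac{\mu}{G} \leq 80\,p\sqrt{\Lambda N} + 2112\,p^2 N \frac{\mu}{G}.
    \end{equation*}
    Since $h\sqrt N = \sqrt{Th}$ and $\Lambda \geq 1$, Proposition~\ref{prop:tracking} gives \eqref{eq:emulation} with the accuracy \eqref{eq:accuracy}.
\end{proof}

With exact measurements we have $\mu = LMh$. Since $p^2h \leq p\sqrt{Th}$, the accuracy is then $O\big(p\sqrt{h \ln(3m/\delta)}\big)$, with a constant depending only on $L$, $M$, $G$ and $T$. With a small measurement error $\nu$ and all other data fixed, taking $h$ of order $\nu^{2/3}$ gives an accuracy $O(\nu^{1/3})$.

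Theorem~\ref{thm:emulation} transfers the guarantees of $\sigma$ to the blind controller. These guarantees may depend on $S$, although the blind controller does not.

\begin{corollary}\label{cor:cost}
    In the setting of Theorem~\ref{thm:emulation}, let $|S| \leq p$ and let $\Phi$ be a cost on trajectories that is $1$-Lipschitz for the uniform norm. Under any attack on $S$, with probability at least $1-\delta$,
    \begin{equation*}
        \Phi(x) \leq \sup\big\{ \Phi(x_\omega^\sigma) : S(\omega) \subseteq S \big\} + \varepsilon .
    \end{equation*}
    In particular, suppose that $\sigma$ reaches a target set by a time $T_S \leq T$, or stays in a safe set, in every scenario with $S(\omega) \subseteq S$. Then the blind controller does the same up to a distance $\varepsilon$, with probability at least $1-\delta$.
\end{corollary}
\begin{proof}
    On the event \eqref{eq:emulation}, the scenario $\hat\omega$ takes part in the supremum and $\Phi(x) \leq \Phi(x^\sigma_{\hat\omega}) + \varepsilon$. For the last claim, let $\Phi$ be the least distance to the target over $[0,T_S]$, or the greatest distance to the safe set.
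\end{proof}

\begin{remark}\label{rmk:timing}
    The supremum includes losses that occur after time $0$. Definition~\ref{def:emulation} has to allow them, because a hijacked actuator that has obeyed so far cannot be told from a healthy one. For the systems of \cite{BXO}, Section~\ref{sec:integrators} matches the stronger benchmark in which $S$ is known from the start.
\end{remark}

\section{Limits of Emulation}\label{sec:limits}

We first show that the dependence of \eqref{eq:accuracy} on $p$, $h$ and $\delta$ cannot be improved in general. Consider $m = p$ identical actuators and exact measurements:
\begin{equation}\label{eq:bank}
    \dot x = \frac1p \sum_{i=1}^p v_i, \qquad v_i \in [0,1], \qquad x(0) = 0, \qquad T = 1 .
\end{equation}

\begin{theorem}\label{thm:lower}
    Let $p \geq 2$, $0 < \delta < 1/(4p^2)$, and
    \begin{equation*}
        \ell := \ln\frac{1}{4p^2\delta}, \qquad \varepsilon := \frac{p}{400}\sqrt{h\ell}.
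    \end{equation*}
    Assume that $h \leq \varepsilon \leq 1/64$, which holds for all small $h$. Then no blind controller of system \eqref{eq:bank} emulates the controller $\sigma \equiv 0$ against $p$ losses with accuracy $\varepsilon$ and risk $\delta$.
\end{theorem}
\begin{proof}
    Suppose that such a controller exists. Let $\rho := 32\varepsilon \leq 1/2$ and $\psi(z) := \clip_{[0,1]}(2 - 8z)$. For a command $u$, write $z_0 := \frac1p\sum_l u_l$ and $z_i := z_0 - u_i/p$ for $i \in [\![1,p]\!]$. A \emph{kick} is a round in which the lost actuators raise their outputs so that $\dot x = z_0 + 1/4$.

    We define attacks $0, \ldots, p$, with laws $\Prob_0, \ldots, \Prob_p$. Attack $0$ uses all the actuators, and attack $i \geq 1$ uses all of them except $i$. In each round, attack $i \geq 0$ kicks with probability $\pi_i := \rho\,\psi(z_i)^2$ and otherwise obeys. This probability depends only on the commands sent to the lost actuators. If it is positive, then $z_i < 1/4$. The lost actuators can then raise $\dot x$ by at least $\frac{p-1}{p} - z_i > \frac14$, so the kick is feasible.

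    \vspace{1mm}
    \emph{Some actuator is accused early under attack $0$.} In each round, either $z_0 > 1/8$ or a kick occurs with probability $\rho$. Hence $x(1)$ stochastically dominates $\frac h8 V$, where $V$ is binomial with parameters $N$ and $\rho$. The mean of $V$ is $\rho N = 32\varepsilon/h \geq 32$, so Chebyshev's inequality gives
    \begin{equation*}
        \Prob_0\big(x(1) \leq \varepsilon\big) \leq \Prob\big(V \leq \rho N/4\big) \leq \frac{16}{9\rho N} \leq \frac{1}{18}.
    \end{equation*}
    Let $j_i$ be the round in which actuator $i$ is lost in $\hat\omega$, with $j_i := N$ if there is none. Let $\mathcal A_i$ be the event that $j_i < N$ and $x(t_{j_i}) \leq \varepsilon$. The virtual state is zero until the first virtual loss. Thus, if \eqref{eq:emulation} holds and $x(1) > \varepsilon$, some $\mathcal A_i$ occurs. This has probability at least $1 - \delta - 1/18 \geq 1/2$, so we can fix $i \geq 1$ with $\Prob_0(\mathcal A_i) \geq 1/(2p)$. On the other hand $\Prob_i(\mathcal A_i) \leq \delta$, because $i$ is healthy under attack $i$.

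    \vspace{1mm}
    \emph{Attacks $0$ and $i$ are hard to distinguish.} Under both attacks, the trajectory and the decisions of the controller are the same functions of its draws and of the sequence of kicks. Since $0 \leq z_0 - z_i \leq 1/p$, we have $\pi_0 \leq \pi_i \leq 1/2$. The likelihood ratio $W_j$ of $\Prob_0$ to $\Prob_i$ for the first $j$ rounds is therefore well defined. Call a round \emph{costly} if $z_0 > 1/8$. If a round is not costly, or if $\pi_i = 0$, then $\pi_0 = \pi_i$ and $W_{j+1} = W_j$. Otherwise $W_j$ is multiplied by a factor whose conditional second moment under $\Prob_i$ is
    \begin{equation*}
        1 + \frac{(\pi_i - \pi_0)^2}{\pi_i(1-\pi_i)} \leq 1 + 8\big(\sqrt{\pi_i} - \sqrt{\pi_0}\big)^2 \leq 1 + \chi, \qquad \chi := \frac{512\rho}{p^2}.
    \end{equation*}
    If $n_j$ is the number of costly rounds before $t_j$, then $W_j^2 e^{-\chi n_j}$ is a supermartingale under $\Prob_i$. By Definition~\ref{def:emulation}, $j_i$ is a stopping time. The state is nondecreasing and each costly round adds at least $h/8$ to it, so $n_{j_i} \leq 8\varepsilon/h$ on $\mathcal A_i$. The Cauchy--Schwarz inequality and optional stopping yield
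    \begin{equation*}
        \frac{1}{4p^2} \leq \Prob_0(\mathcal A_i)^2 \leq \Prob_i(\mathcal A_i)\, \E_i\big[ W_{j_i}^2 1_{\mathcal A_i} \big] \leq \delta\, e^{8\chi\varepsilon/h}.
    \end{equation*}
    Therefore $\ell \leq 8\chi\varepsilon/h = 2^{17}\varepsilon^2/(p^2h) = 2^{17}\ell/400^2 < \ell$, which is a contradiction.
\end{proof}

For system \eqref{eq:bank} we have $G = 1$ and $L = \mu = 0$, so Theorem~\ref{thm:emulation} gives the accuracy $82p\sqrt{h\Lambda}$. If $\delta \leq 1/(4p^3)$, then $\Lambda = \ell + \ln(12p^3) \leq 8\ell$, and the two bounds agree up to an absolute constant. Theorem~\ref{thm:lower} concerns emulation, which includes naming the lost actuators online. A particular mission may admit a smaller error.

We next show that without secrecy, or without randomization, even a simple safety guarantee fails to transfer. Consider, with exact measurements, $x(0) = 0$ and $T = 2$,
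\begin{equation}\label{eq:two}
    \dot x_1 = (1-x_2)_+\, v_1 + (1+x_2)_+\, v_2, \qquad \dot x_2 = v_3, \qquad v_1, v_2 \in [0,1], \quad v_3 \in [-1,1].
\end{equation}

\begin{proposition}\label{prop:secrecy}
    Some informed controller of \eqref{eq:two} keeps $x_1 \leq 1/2$ in every scenario with at most one loss. If attacks may depend on the whole current command $u^j$, then for every $h$ and every blind controller, some attack on one actuator gives $x_1(2) \geq 1$ with probability at least $1/2$. If the blind controller is deterministic, this attack is allowed by Definition~\ref{def:attack}.
\end{proposition}
\begin{proof}
    The informed controller commands $0$ to actuators $1$ and $2$. It commands $v_3 = 0$ until a loss, then $v_3 = 1$ if actuator $1$ is lost and $v_3 = -1$ if actuator $2$ is lost. In these two cases $x_1 \leq \int_0^1 (1-t)\,dt = 1/2$. If actuator $3$ is lost, or none is, then $x_1 = 0$.

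    Now take a blind controller. On $[0,1]$ we have $|x_2(t)| \leq t$. An adversary who knows $u^j$ can compute $x_2$ during round $j$. Using either actuator $1$ alone or actuator $2$ alone, it can then produce
    \begin{equation*}
        \dot x_1 = \max\big\{ (1-x_2)u_1^j + (1+x_2)u_2^j,\ 1 - |x_2| \big\}.
    \end{equation*}
    These two attacks give the same law to the trajectory on $[0,1]$, and $x_1(1) \geq 1/2$. One of the events $x_2(1) \leq 0$ and $x_2(1) \geq 0$ has probability at least $1/2$, and by symmetry we may assume it is the first. We choose the attack on actuator $1$ and continue it with $v_1 = 1$ on $[1,2]$. On that event $\dot x_1(t) \geq 2-t$ on $[1,2]$, so $x_1(2) \geq 1$. Finally, for a deterministic controller $u^j$ is a function of $H_j$.
\end{proof}

\section{Systems with Multiple Integrators}\label{sec:integrators}

The obstruction of Proposition~\ref{prop:secrecy} does not arise for the reachability problem of \cite{BXO}. Consider a generalized integrator starting at rest,
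\begin{equation}\label{eq:integrator}
    x^{(k)} = \bar B v, \qquad v(t) \in U, \qquad x(0) = \dot x(0) = \cdots = x^{(k-1)}(0) = 0,
\end{equation}
with a target position $d \neq 0$. For a set $S$, let $B$ and $C$ collect the healthy and the lost columns of $\bar B$, and let $U_c$ and $W_c$ be the corresponding products of ranges. Define
\begin{equation*}
    Z_S := \big\{ z \in \mathbb{R}^n : z - Cw \in BU_c \text{ for all } w \in W_c \big\}.
\end{equation*}
If $\dot x = \bar Bv$ is resilient to the loss of $S$, then $-CW_c \subseteq (BU_c)^\circ$ by \cite[Proposition 6]{BXO}, which means that $0 \in Z_S^\circ$. For such a set $S$, let
\begin{equation*}
    \lambda_S := \max\{ \theta : \theta d \in Z_S \} = \min_{w\, \in\, W_c} \max\{ \theta : \theta d \in BU_c + Cw \}, \qquad T_S := \big( k!/\lambda_S \big)^{1/k}.
\end{equation*}
The two expressions of $\lambda_S$ agree because each set $BU_c + Cw$ is convex and contains $0$. By \cite[Section 4 and Proposition 11]{BXO}, $T_S$ is the malfunctioning reach time $T_{k,M}^*(d)$. It is the worst-case optimal time of a controller that knows both $S$ and the undesirable input in advance. For $S = \emptyset$ it is the nominal reach time $T_{k,N}^*(d)$.

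Let $\Pi$ be the orthogonal projection onto $d^\perp$. With exact measurements and any sampling period $h \in (0,1]$, consider the relay law
\begin{equation}\label{eq:relay}
    u^j \in \underset{u\, \in\, U}{\arg\max}\ \eta_j^\top \bar B u, \qquad \eta_j := \frac{d}{\|d\|^2} - \frac{e_j}{\sqrt h}, \qquad e_j := \Pi\, x^{(k-1)}(t_j).
\end{equation}
It is deterministic and memoryless, and it uses neither $S$ nor a bound on $|S|$.

\begin{theorem}\label{thm:integrators}
    For every set $S$ with $0 \in Z_S^\circ$ there is a constant $c$ such that, for all $h \in (0,1]$ and all measurable outputs of the lost actuators in $W_c$, system \eqref{eq:integrator} under the law \eqref{eq:relay} satisfies
    \begin{equation*}
        \min_{t \in [0,T_S]} \|x(t) - d\| \leq c\sqrt h .
    \end{equation*}
\end{theorem}
\begin{proof}
    Let $\bar M := \max_{v \in U} \|\bar Bv\|$, and let $b_j$ be the mean of $\bar Bv$ over round $j$. Take $z \in Z_S$. Whatever the current output of the lost actuators, some output of the healthy ones makes $\bar Bv$ equal to $z$. Because $U$ is a product, \eqref{eq:relay} maximizes the contribution of each healthy actuator along $\eta_j$ separately. Hence
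    \begin{equation}\label{eq:dominance}
        \eta_j^\top b_j \geq \eta_j^\top z \qquad \text{for all } z \in Z_S .
    \end{equation}
    Moreover $e_0 = 0$ and $e_{j+1} = e_j + h\Pi b_j$, so
    \begin{equation}\label{eq:transverse}
        \|e_{j+1}\|^2 \leq \|e_j\|^2 + 2h\, e_j^\top b_j + h^2\bar M^2 .
    \end{equation}
    The constants in the $O(\cdot)$ terms below depend neither on $h$ nor on the undesirable outputs.

    We first bound the transverse motion. The set $Z_S$ contains a closed ball of radius $r > 0$ centered at $0$. If $e_j \neq 0$, taking $z = -re_j/\|e_j\|$ in \eqref{eq:dominance} gives $e_j^\top b_j \leq \bar M\sqrt h/\|d\| - r\|e_j\|$. By \eqref{eq:transverse}, we have $\|e_{j+1}\| \leq \|e_j\|$ as soon as $r\|e_j\| \geq \bar M\sqrt h/\|d\| + h\bar M^2/2$. Since $x^{(k-1)}$ moves by at most $\bar Mh$ in a round, $\Pi x^{(k-1)} = O(\sqrt h)$ at all times. Integrating $k-1$ times, we get $\Pi x = O(\sqrt h)$ on $[0,T_S]$.

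    Now let $\theta(t) := d^\top x(t)/\|d\|^2$. Taking $z = \lambda_S d$ in \eqref{eq:dominance} and then using \eqref{eq:transverse},
    \begin{equation*}
        \theta^{(k-1)}(t_{j+1}) - \theta^{(k-1)}(t_j) \geq h\lambda_S + \sqrt h\, e_j^\top b_j \geq h\lambda_S + \frac{\|e_{j+1}\|^2 - \|e_j\|^2 - h^2\bar M^2}{2\sqrt h}.
    \end{equation*}
    Summing over the rounds yields $\theta^{(k-1)}(t_j) \geq (\lambda_S - \bar M^2\sqrt h/2)\,t_j$. Thus $\theta^{(k-1)}(t) \geq \lambda_S t - O(\sqrt h)$ on $[0,T_S]$, and
    \begin{equation*}
        \theta(T_S) \geq \lambda_S T_S^k/k! - O(\sqrt h) = 1 - O(\sqrt h).
    \end{equation*}
    Since $\theta$ is continuous and $\theta(0) = 0$, there is $t \leq T_S$ with $|\theta(t) - 1| = O(\sqrt h)$. At that time $x(t) - d = (\theta(t)-1)d + \Pi x(t) = O(\sqrt h)$.
\end{proof}

Thus, up to an arbitrarily small miss distance, the reach times and the quantitative resilience computed in \cite{BXO} are achieved without detecting the fault at all.

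\section{Examples}\label{sec:examples}

\subsection{Two Parallel Actuators}

In system \eqref{eq:two}, actuators $1$ and $2$ act along the same direction. The correct response to the loss of one is opposite to the correct response to the loss of the other, so isolating the fault matters although the rank conditions fail. Apply Corollary~\ref{cor:cost} with $p = 1$, $\Phi(x) = \max_t x_1(t)$ and the informed controller of Proposition~\ref{prop:secrecy}. For small $h$ and under every attack on one actuator, the blind controller ensures
\begin{equation*}
    \max_{t \in [0,2]} x_1(t) \leq \tfrac12 + O\big(\sqrt{h\ln(9/\delta)}\big)
\end{equation*}
with probability at least $1-\delta$. By Proposition~\ref{prop:secrecy}, no deterministic blind controller can guarantee a value below $1$, however fast it samples.

\subsection{An Octocopter without Propeller Sensors}

In level mode, the translational model of the octocopter in \cite[Section 8.2]{BXO} has the form \eqref{eq:integrator} with $k = 2$ and nonsymmetric ranges. Its four horizontal propellers have identical columns. The model is shown there to be resilient to the loss of any one of them, with quantitative resilience $0.75$, when the controller knows which propeller is lost and reads its thrust.

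By Theorem~\ref{thm:integrators}, the law \eqref{eq:relay} needs only the velocity of the vehicle. In this model it comes within $O(\sqrt h)$ of the target by time $T_{2,N}^*(d)$ if no propeller is lost. It does so by time $T_{2,N}^*(d)/0.75$ if any one horizontal propeller is lost.

\section{Conclusion and Future Work}

For control-affine systems with bounded actuators and a measured state, secret saturation tests can replace actuator sensors on any finite horizon. They need no independence between the actuators, and their error has the optimal worst-case order. Secrecy and randomization are necessary in general, but not for reaching a position with a generalized integrator that starts at rest.

Three questions remain open. The bound \eqref{eq:accuracy} grows with the horizon, and a result for all times would have to use a stability margin of the informed controller. The tests assume that actuators reach their limits within one round, which excludes slow actuator dynamics. Finally, we do not know whether the outputs of an informed controller can be emulated when only those outputs are measured.

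\appendix

\section{Moments of the Scores}\label{apx:scores}

\begin{proof}[Proof of Lemma~\ref{lem:scores}]
    Write $\bar\xi := \clip_{[-1,1]}(\xi)$. We have $|\bar\xi - \xi| = (|\xi|-1)_+ \leq \xi^2/4$, and $e^z \leq 1 + z + \frac34z^2$ for $|z| \leq 1$. Therefore, for all $\varphi \in [0,1]$ and $\xi \in \mathbb{R}$,
    \begin{equation}\label{eq:exp}
        e^{\pm\varphi\bar\xi} \leq 1 \pm \varphi\xi + \varphi\xi^2 .
    \end{equation}
    We will also use $(1+\alpha)^2 \leq (1+\pi/2)^2 < 7$.

    \vspace{1mm}
    (a) Condition on $\alpha$ and on the bits of $S'$, which fixes $\varphi$. By \eqref{eq:zeta}, $\xi_i$ has conditional mean zero and conditional second moment $\lambda^2(1+\alpha)^2 \leq \kappa$. By \eqref{eq:exp}, the conditional mean of $e^{\varphi\zeta_i}$ is at most $(1+\kappa\varphi)e^{-\kappa\varphi} \leq 1$.

    \vspace{1mm}
    (b) If $S'$ is empty, then $\phi = 0$ and the claim is trivial. Let $c := |S'| \in [\![1,p]\!]$. Since $e^{1+\kappa} \leq 3$, inequality \eqref{eq:exp} gives
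    \begin{equation*}
        e^{-\varphi\zeta_i} = e^{-\varphi\bar\xi_i} + e^{-\varphi\bar\xi_i}\big(e^{\kappa\varphi} - 1\big) \leq 1 - \varphi\big(\xi_i - \xi_i^2 - 3\kappa\big).
    \end{equation*}
    We apply the convexity of the exponential to the $c$ numbers $-\varphi\zeta_i$ together with $p-c$ zeros, and obtain
    \begin{equation}\label{eq:convexity}
        \exp\Big( -\frac1p \sum_{i \in S'} \varphi\zeta_i \Big) \leq 1 - \frac{\varphi\,\Gamma}{p}, \qquad \Gamma := \sum_{i \in S'} \big( \xi_i - \xi_i^2 - 3\kappa \big).
    \end{equation}

    Fix a pattern of bits on $S'$ other than $\mathbf 1$, with $a$ ones and $b = c-a \geq 1$ zeros. Given $\alpha$, its probability is $P(\alpha) := \sin^{2a}\alpha\, \cos^{2b}\alpha$. All integrals below are over $\alpha \in (0,\pi/2)$. For this pattern,
    \begin{equation*}
        P \sum_{i \in S'} \xi_i = \lambda(1+\alpha)\,(b\tan\alpha - a\cot\alpha)\,P = -\frac\lambda2 (1+\alpha) P' .
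    \end{equation*}
    Since $P(\pi/2) = 0$, integration by parts gives
    \begin{equation}\label{eq:first}
        \int P \sum_{i \in S'} \xi_i = \frac\lambda2 \Big( P(0) + \int P \Big).
    \end{equation}
    Euler's beta integral gives $\int P\tan^2\alpha = \frac{2a+1}{2b-1}\int P$ and, if $a \geq 1$, $\int P\cot^2\alpha = \frac{2b+1}{2a-1}\int P$. Hence $\int P\,(b\tan^2\alpha + a\cot^2\alpha)$ is at most $\int P$ if $a = 0$. If $a \geq 1$, then $c \geq 2$ and it is at most $(2c+2)\int P \leq 3c\int P$. In both cases,
    \begin{equation}\label{eq:second}
        \int P \sum_{i \in S'} \big( \xi_i^2 + 3\kappa \big) \leq \big( 21\lambda^2p + 3\kappa p \big) \int P = \frac\lambda2 \int P,
    \end{equation}
    by the choice of $\lambda$ and $\kappa$ in \eqref{eq:parameters}.

    Subtracting \eqref{eq:second} from \eqref{eq:first}, we find $\int P\,\Gamma \geq \lambda P(0)/2$. This bound equals $\lambda/2$ for the pattern $\mathbf 0$ and zero for the other patterns considered. The pattern $\mathbf 1$ contributes nothing to $\E[\varphi\Gamma]$, because $\phi(\mathbf 1) = 0$. Since $\phi \geq 0$ and $\alpha$ has density $2/\pi$, summing over the patterns yields $\E[\varphi\Gamma] \geq \lambda\phi(\mathbf 0)/\pi$. We conclude with \eqref{eq:convexity} and $84\pi < 264$.
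\end{proof}

\end{document}
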